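Claude

*Autonomous unpublished manuscript*

Research article

# A short convergence proof for an adaptive simple model trust region algorithm

**Abstract:** We give a short proof of global convergence for the adaptive simple model trust region algorithm of Yang, Wang, Wei, Gao and Cao. Where their radius formula has a zero denominator, we retain the previous secant quotient. For a twice continuously differentiable function with bounded level sets, the algorithm either stops or its gradients tend to zero, for every outcome of the random acceptance test. With a positive stopping tolerance, it stops even if the function is only bounded below and has unbounded level sets. The proof rests on one observation: a small stepsize can occur only immediately after an accepted step whose stepsize is not small. This replaces a decrease estimate in the original proof that is false in general. We also prove superlinear convergence to a nondegenerate minimizer under the Dennis–Moré condition.

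**Keywords:** trust region method; adaptive radius; modified Metropolis criterion; global convergence

**Mathematics Subject Classification:** 90C06, 90C30

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A simple model trust region method obtains its trial step $s_k$ from

$$\min\ m_k(s)=f_k+g_k^Ts+\tfrac12\gamma_k\|s\|^2\quad\text{s.t.}\quad \|s\|\le\Delta_k, \tag{1.2}$$

with a scalar $\gamma_k>0$. It judges the step by the ratio

$$r_k=\frac{f_k-f(x_k+s_k)}{\mathrm{pred}_k},\qquad \mathrm{pred}_k=m_k(0)-m_k(s_k). \tag{1.3}$$

Zhou et al. [1] chose $\gamma_k$ by weak secant equations. Rezaee and Babaie-Kafaki [2] tied $\Delta_k$ to the gradient norm and a secant quotient. Li et al. [3] accepted steps by a modified Metropolis criterion. Yang et al. [4] combined these devices with new weak secant equations in the ASMTR algorithm. Their main theorem [4, Theorem 1] states that $\|g_k\|\to0$.

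The proof in [4] uses four lemmas: a Cauchy decrease bound, a model error bound, a decrease estimate for $f$, and the finiteness of runs of rejections. The third lemma replaces the minimum in the Cauchy bound by a maximum, and Example 4.1 below shows that the resulting estimate is false. With the minimum restored, one must deal with iterations at which $\Delta_k/\|g_k\|$ is small. We know of no other proof for this algorithm.

The classical way to handle small radii is to prove $\liminf\|g_k\|=0$ and then pass to the full limit by a second argument [5, Section 6.4]. Rieussec and Bastin [6] followed this route for a class of rules satisfying a lower bound on the radius. Closest to our proof is that of Curtis et al. [7], who obtained the full limit directly by bounding $\Delta_k/\|g_k\|$ away from zero. Their method resets this quotient after every accepted step. ASMTR may accept a step without such a reset, so their induction does not apply.

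We dispense with a lower bound on the radius by looking back one iteration. The note contributes the following.

- For bounded iterates, we show that $\|g_k\|\le C(\|x_k-x_{k-1}\|+\|x_{k+1}-x_k\|)$ at every accepted iteration $k\ge2$.
- We deduce $\|g_k\|\to0$ when the level sets are bounded, and finite termination for a positive tolerance when $f$ is bounded below. No model error bound or passage from $\liminf$ to $\lim$ is needed.
- We recover the superlinear convergence result [4, Theorem 2] under its Dennis–Moré condition, without Lipschitz continuity of the Hessian.

Several ingredients are borrowed. The treatment of the Metropolis test comes from the proof of [4, Lemma 3]. The fact that backtracking stops within a fixed factor of a safe stepsize is standard, and appears in [7, Lemma 2.4]. Gradient bounds by two consecutive step lengths were used for inertial methods by Ochs et al. [8, condition (H2)], following Attouch et al. [9]. What we add is that the ASMTR radius rule yields such a bound.

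Section 2 states the algorithm and Section 3 contains the proofs. Section 4 gives two examples, on which the proofs do not depend. Section 5 concludes.

## 2. The method

We write $p_k$ for the exponent in the radius and $P_k$ for the Metropolis probability.

**ASMTR algorithm**

**Step 0.** Choose $\varepsilon\ge0$, $\beta,c\in(0,1)$, $0<\tau<u<1$, $v>1$, $0<\kappa_1\le\kappa_2$, $T_1,\Delta_1>0$ and $x_0\in\mathbb R^n$. Put $x_1=x_0-g_0$, $\gamma_1=1$, $p_1=0$ and $k=1$.

**Step 1.** Stop if $\|g_k\|<\varepsilon$ or $g_k=0$.

**Step 2.** Let $s_k$ solve (1.2).

**Step 3.** Draw $l_k\in[e^{-v},e^{-1/v}]$ and put $P_k=\min\{1,\exp((r_k-\tau)/T_k)\}$. If $P_k>l_k$, the iteration is *accepted* and $x_{k+1}=x_k+s_k$. Otherwise it is *rejected* and $x_{k+1}=x_k$.

**Step 4.** Choose $\gamma_{k+1}\in[\kappa_1,\kappa_2]$.

**Step 5.** Put $p_{k+1}=0$ if $r_k>u$, and $p_{k+1}=p_k+1$ otherwise. With $y_k=g_{k+1}-g_k$ and $b_1=\Delta_1/(2\|g_1\|)$, put

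$$b_{k+1}=\begin{cases}\|s_k\|^2/|s_k^Ty_k|,& s_k^Ty_k\ne0,\\ b_k,& s_k^Ty_k=0,\end{cases}\qquad \Delta_{k+1}=2c^{p_{k+1}}b_{k+1}\|g_{k+1}\|.$$

**Step 6.** Put $T_{k+1}=\beta T_k$, increase $k$ by one and return to Step 1.

**Remark 2.1.** In [4], $\varepsilon>0$, $l_k$ is random, and $\gamma_{k+1}$ is one of two weak secant quotients truncated to $[\kappa_1,\kappa_2]$. Our results hold for all choices of $l_k$ and $\gamma_{k+1}$ in the stated intervals, so they cover both variants. We allow $\varepsilon=0$ in order to study infinite runs.

**Remark 2.2.** The radius formula in [4] is undefined when $s_k^Ty_k=0$, as happens after every rejection. Step 5 completes it by retaining the previous quotient. The radius then tends to zero along an infinite run of rejections, as the proof of [4, Lemma 4] requires.

We record what the algorithm does. The solution of (1.2) is

$$s_k=-\alpha_kg_k,\qquad \alpha_k=\min\{t_k,1/\gamma_k\},\qquad t_k:=\Delta_k/\|g_k\|=2c^{p_k}b_k. \tag{2.1}$$

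Since $\mathrm{pred}_k=\alpha_k(1-\alpha_k\gamma_k/2)\|g_k\|^2$ and $\alpha_k\gamma_k\le1$, we have

$$\tfrac12\alpha_k\|g_k\|^2\le\mathrm{pred}_k\le\alpha_k\|g_k\|^2. \tag{2.2}$$

Taking logarithms in Step 3 gives

$$k\text{ is accepted}\iff r_k>\tau+T_k\ln l_k,\qquad\text{where } -v\le\ln l_k<0. \tag{2.3}$$

A rejected iteration has $y_k=0$ and $r_k<\tau<u$, so

$$k\text{ is rejected}\ \Longrightarrow\ r_k<u\ \text{ and }\ t_{k+1}=ct_k. \tag{2.4}$$

## 3. Convergence analysis

Let $\mathcal L(x)=\{z:f(z)\le f(x)\}$. We use the following hypotheses.

**Assumption (i)** The function $f$ is twice continuously differentiable and bounded below.

**(ii)** The level set $\mathcal L(x)$ is bounded for every $x\in\mathbb R^n$.

These are the assumptions of [4], which introduces the level set for an arbitrary $x_0$; see also Remark 3.1. In the two lemmas, the algorithm is assumed not to stop. We write $d_k=\|x_{k+1}-x_k\|$.

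**Lemma 1.** *Under Assumption (i), there is an $N\ge2$ such that*

$$f_k-f_{k+1}\ge\frac\tau4\|g_k\|d_k\ge\frac{\tau\kappa_1}4d_k^2\qquad(k\ge N). \tag{3.1}$$

*In particular, $\sum_k\|g_k\|d_k<\infty$ and $d_k\to0$.*

*Proof.* Choose $N\ge2$ with $vT_N\le\tau/2$, and let $k\ge N$. If $k$ is rejected, all terms in (3.1) vanish. If $k$ is accepted, then $r_k>\tau/2$ by (2.3), and $d_k=\alpha_k\|g_k\|\le\|g_k\|/\kappa_1$. Now (3.1) follows from (2.2). The last assertions follow by summing (3.1), since $f$ is bounded below. □

**Lemma 2.** *Suppose that Assumption (i) holds and $\{x_k\}$ is bounded. Then infinitely many iterations are accepted, and there is a constant $C$ such that*

$$\|g_k\|\le C(d_{k-1}+d_k)\qquad\text{for every accepted }k\ge2. \tag{3.2}$$

*Proof.* Since $\|s_k\|\le\|g_k\|/\kappa_1$ for $k\ge2$, some closed ball contains all the points $x_k$ and $x_k+s_k$. Let $L\ge1/b_1$ be a Lipschitz constant of $g$ on this ball. Then $b_k\ge1/L$ for all $k$, by Step 5. Put

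$$a=2(1-u)/L,\qquad\delta=\min\{ca,1/\kappa_2\}.$$

Taylor's formula gives $f_k-f(x_k+s_k)\ge(1-L\alpha_k/2)\,\alpha_k\|g_k\|^2$. Together with (2.2), this shows that

$$\alpha_k<a\ \Longrightarrow\ r_k>u. \tag{3.3}$$

By (2.4), an infinite run of rejections would give $\alpha_k\le t_k\to0$ with $r_k<u$, contradicting (3.3). So infinitely many iterations are accepted.

Let $k\ge2$ be accepted. If $\alpha_k\ge\delta$, then $\|g_k\|\le d_k/\delta$.

If $\alpha_k<\delta$, then $t_k=\alpha_k<ca$ by (2.1), and we look back one iteration. Since $t_k<2/L\le2b_k$, we have $p_k\ne0$. Hence $r_{k-1}\le u$, and $\alpha_{k-1}\ge a$ by (3.3). Moreover, $k-1$ is accepted, for otherwise $t_k=ct_{k-1}\ge ca$. Therefore

$$\|g_k\|\le\|g_{k-1}\|+Ld_{k-1}\le(1/a+L)\,d_{k-1}.$$

In both cases, (3.2) holds with $C=1/\delta+L$. □

**Theorem 1.** *Let Assumption (i) hold.*

*(a) If Assumption (ii) holds, then the ASMTR algorithm either stops or satisfies*

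$$\lim_{k\to\infty}\|g_k\|=0.$$

*(b) If $\varepsilon>0$, then the algorithm stops, whether or not Assumption (ii) holds.*

*Proof.* Suppose that the algorithm does not stop. The iterates are bounded in either case. In (a), they lie in $\mathcal L(x_N)$ for $k\ge N$, by (3.1). In (b), we have $\|g_k\|\ge\varepsilon$, so $\sum_kd_k<\infty$ by Lemma 1.

Lemmas 1 and 2 now give $g_k\to0$ along the accepted iterations. At a rejected iteration, the gradient equals the gradient at the next accepted one. Hence $g_k\to0$. This proves (a), and in (b) it contradicts $\|g_k\|\ge\varepsilon$. □

**Remark 3.1.** One could read the assumptions of [4] as requiring only the initial level set to be bounded. Part (b) still covers the algorithm as stated there, with $\varepsilon>0$. For $\varepsilon=0$, the proof gives $g_k\to0$ whenever the iterates are bounded. The conclusion can fail otherwise, as Example 4.2 shows.

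This completes the global analysis. For completeness we also prove the local result of [4], whose hypothesis is the condition of Dennis and Moré [10]. The proof in [4] takes for granted that all late steps are accepted, and we verify this.

**Theorem 2.** *Let $f$ be twice continuously differentiable. Suppose that the ASMTR algorithm generates an infinite sequence converging to a minimizer $x^*$, that $H=\nabla^2f(x^*)$ is positive definite, and that*

$$\|g_k+Hs_k\|=o(\|s_k\|). \tag{3.4}$$

*Then all sufficiently late iterations are accepted, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* For $k\ge2$ we have $\|s_k\|\le\|g_k\|/\kappa_1\to0$. Put $e_k=g_k/\|g_k\|$. Taking the inner product of $(g_k+Hs_k)/\|s_k\|$ with $e_k$ gives

$$1/\alpha_k=e_k^THe_k+o(1). \tag{3.5}$$

Suppose that infinitely many $k$ are rejected, and let $k\to\infty$ through these indices. Then $e_{k+1}=e_k$, so $1/\alpha_{k+1}-1/\alpha_k\to0$. If $\alpha_k=t_k$, then $\alpha_{k+1}\le c\alpha_k$ by (2.4), and this difference is at least $(1/c-1)\kappa_1$. Hence $\alpha_k=1/\gamma_k$ for all large rejected $k$. For these $k$, Taylor's formula and (3.5) give

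$$f(x_k+s_k)-m_k(s_k)=o(\|s_k\|^2),\qquad\mathrm{pred}_k=\tfrac12\gamma_k\|s_k\|^2\ge\tfrac12\kappa_1\|s_k\|^2.$$

Thus $r_k\to1$, contradicting (2.4).

All large $k$ are therefore accepted, and

$$g_{k+1}=g_k+Hs_k+o(\|s_k\|)=o(\|g_k\|).$$

Since $H$ is nonsingular, $\|g(x)\|$ and $\|x-x^*\|$ are within constant factors of each other near $x^*$. The result follows. □

## 4. Examples

In both examples, $n=1$, $\varepsilon=0$ and $\kappa_1=\kappa_2=\Delta_1=1$.

**Example 4.1.** Lemma 3 of [4] asserts that, for a constant $\delta_1>0$ and all large $k$,

$$f_k-f_{k+1}\ge\frac{\tau\delta_1}4\|g_k\|\max\{\Delta_k,\|g_k\|/\gamma_k\}. \tag{4.1}$$

Take $f(x)=x^4/4$ and $x_0=1/2$, so that $x_1=3/8$ and $\alpha_1=1$. If $0<x_k\le3/8$ and $\alpha_k=1$, convexity gives

$$f_k-f(x_k+s_k)\ge x_k^6(1-x_k^2)^3>x_k^6/2=\mathrm{pred}_k.$$

So the step is accepted, $p_{k+1}=0$, and $t_{k+1}\ge2/(3x_k^2)>1$. By induction, $x_{k+1}=x_k-x_k^3$ for all $k$. Hence $x_k\to0$ and $t_k\to\infty$. Convexity also gives $f_k-f_{k+1}\le g_k^2$, whereas the right side of (4.1) is at least $\tau\delta_1t_kg_k^2/4$. Thus (4.1) fails for every $\delta_1>0$.

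**Example 4.2.** We show that boundedness of $\mathcal L(x_0)$ alone cannot replace Assumption (ii) in Theorem 1(a). Define slopes $h_k>0$ and step lengths $\sigma_k>0$ recursively by $\sigma_1=h_1$ and

$$\sigma_k=\min\left\{h_k,\ \frac{2h_k\sigma_{k-1}}{|h_k-h_{k-1}|}\right\}\qquad(k\ge2).$$

The slopes come in consecutive blocks of four, indexed by $j=2,3,\dots$. Block $j$ is

$$1/j,\qquad 1/j+\sigma,\qquad 1/j^2,\qquad 1,$$

where $\sigma\le1/j$ is the first step length of that block. The second step length equals $1/j+\sigma\in[1/j,2/j]$. The third is at most $1/j^2$, and the fourth is at most $2/(j^2-1)$. Hence $\sum\sigma_k=\infty$ and $\sum h_k\sigma_k<\infty$.

Put $x_0=0$, $x_1=1$ and $x_{k+1}=x_k+\sigma_k$, so that $x_k\to\infty$. Choose a smooth positive function $h$ on $[1,\infty)$ that equals $h_k$ near $x_k$ and has integral $h_k\sigma_k$ over $[x_k,x_{k+1}]$. Set $f(x)=1+\int_x^\infty h$ for $x\ge1$. Extend $f$ smoothly to $\mathbb R$ with $f(0)=0$, $f'(0)=-1$ and $f(x)\to+\infty$ as $x\to-\infty$.

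Then Assumption (i) holds and $\mathcal L(x_0)$ is compact. By induction, the algorithm generates exactly the points $x_k$: at each step, $s_k=\sigma_k$ and the actual reduction is $h_k\sigma_k\ge\mathrm{pred}_k$, so $k$ is accepted and $p_{k+1}=0$. However, $|g_k|=1$ infinitely often.

## 5. Conclusions

Global convergence of the ASMTR algorithm follows from two facts. Once the temperature is low, the decrease of $f$ forces the displacements to zero. For bounded iterates, the gradient at an accepted iteration is controlled by the current and preceding displacements. The weak secant equations enter only through the bounds $\kappa_1\le\gamma_k\le\kappa_2$, so the proof applies to any other safeguarded choice of the scalar model.

## Use of AI tools declaration

This note was written by an AI system.
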